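# STRATUS: Error-Tolerant E-Discovery for Every Hypothesis Class via E-Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one verify that a party has handed over the responsive documents in a pool, while exposing few of its nonresponsive ones? *Error-tolerant e-discovery* asks for a protocol that misses at most $\nu$ responsive documents, where $\nu$ is the number of errors of the best classifier in a given class. Dong, Hartline, Shan and Vijayaraghavan analyzed such protocols only for one-dimensional thresholds, and their disclosure bound multiplies $\nu$ by logarithmic factors. We determine the optimal worst-case disclosure for **every** class, up to logarithmic factors. Our protocol, **STRATUS** (**STR**atified **A**udits **T**hat **U**se **S**urrogates), discloses
$$(1+\gamma)\min\{t,\nu\}+\tilde O(s/\gamma^2)$$
withheld nonresponsive documents in expectation, for any $\gamma\in(0,1]$. Here $t$ is the number of responsive documents that the party omitted, and $s$ is the leave-one-out dimension of the class. The protocol knows neither $t$ nor $\nu$. Both terms are necessary for every nontrivial class, and the leading constant $1$ is optimal. For truthful reports, a screening step removes the dependence on $\nu$ altogether and has optimal logarithmic factors. This step runs in polynomial time for linear classifiers in any dimension.

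## 1 Introduction

In electronic discovery, a responding party holds $N$ documents and must produce those that are responsive to a request. The requesting party wants evidence that little was withheld. The responding party wants its other documents to stay private. Dong, Hartline and Vijayaraghavan [1] formulated this as a multi-party classification problem and solved it when a linear classifier labels every document correctly.

Real pools are not separable. Dong, Hartline, Shan and Vijayaraghavan [2] therefore introduced error-tolerant protocols, which compare the number of missed documents with the error $\nu$ of the best classifier. For thresholds on a line and a truthful report, they bound the nonresponsive disclosure by $O((1+\nu)\log N\log(1/\delta))$, where $\delta$ is the failure probability. Their evidence in higher dimensions is experimental. Bhandari and Shan [3] then showed that the *leave-one-out dimension* $s$ governs the realizable case. They treat classification errors through a larger, robust version of that dimension.

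These works leave open how much disclosure is needed for a general class when both the class and the report make errors. In particular, must errors multiply the cost of verification, or do they only add to it?

**Key Idea.** We show that they only add to it. Our starting point is CELEUS, a method of Zhou, Ye, Chen, Li and Liu [4] for evaluating a language model on a finite pool. It fills in unseen values with a surrogate, corrects them by inverse-probability-weighted residuals drawn without replacement, and monitors the result with an e-process. Its inference is valid for any surrogate and at any stopping time.

Both properties matter here. With a classifier as the surrogate, only that classifier's mistakes contribute to the estimation error. With optional stopping, an audit can read responsive documents freely and halt when its allowance of *nonresponsive* ones is spent. The obstacle is that CELEUS estimates one mean, whereas we need a count for every classifier at once. Uniform sampling with a union bound would cost $s$ times the VC dimension. We avoid this product by splitting the pool into strata, with large strata having small VC dimension.

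**Technical Contributions.**

1. For every class and every report, STRATUS misses at most $\nu$ responsive documents with probability at least $1-\delta$. Its expected cost is $(1+\gamma)\min\{t,\nu\}+\tilde O(s/\gamma^2)$ (Thm. 3).
2. For every nontrivial class, both terms are necessary and the coefficient $1$ cannot be lowered (Thm. 4).
3. For truthful reports, $O(s\log(eN/s)\log(2/\delta))$ disclosures suffice, however large $\nu$ is (Thm. 5). This is optimal up to a constant on large pools, already for thresholds (Thm. 6).

## 2 Error-Tolerant E-Discovery: Setup and Overview

A pool $X$ consists of $N$ documents, whose feature vectors may repeat. We identify each classifier $h$ in a class $H$ with the set of documents it calls responsive. The true responsive set $Y^*\subseteq X$ is arbitrary, and
$$\nu=\min_{h\in H}|h\triangle Y^*|.$$

The responding party submits a *report* $P\subseteq X$, and all of $P$ is disclosed. We write
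$$W=X\setminus P,\qquad Y=Y^*\setminus P,\qquad t=|Y|$$
for the withheld documents, the responsive ones among them, and their number. The report is *truthful* if $P=Y^*$. The case $P=\emptyset$ describes a party that offers no help.

A trusted third party sees the features and the report. It then discloses withheld documents, adaptively and at random. Disclosure reveals the true label, because the requesting party reviews the document and a court settles disputes. The **cost** is the number of nonresponsive documents of $W$ that are disclosed.

**Definition 1** (following [2]). A protocol is *$\delta$-sound* if, for every $X$, $Y^*$ and $P$, with probability at least $1-\delta$ at most $\nu$ responsive documents remain undisclosed.

Equivalently, the recall is at least $1-\nu/|Y^*|$. No bound on $\nu$ is promised to the protocol.

**Definition 2** ([3]). A set $T$ is a *leave-one-out set* for a set family if every $x\in T$ has a member $h$ of the family with $h\cap T=\{x\}$. The *leave-one-out dimension* is the largest size of such a set.

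Let $s$ be this dimension for $H$ on $W$, and let $s_H$ be its supremum over all pools. Thus $s\le\min\{s_H,N\}$. Every shattered set is a leave-one-out set, so the VC dimension on $W$ is at most $s$. If $s=0$, then $t\le\nu$ and nothing needs to be done. We assume $s\ge1$.

The analysis takes place on $W$. Define
$$\mathcal H=\{h\cap W:h\in H\}\cup\{\emptyset\},\qquad a(h)=|h\cap Y|,\qquad b(h)=|h\setminus Y|,$$
and
$$\operatorname{err}(h)=|h\triangle Y|=t+|h|-2a(h),\qquad \kappa=\min_{h\in\mathcal H}\operatorname{err}(h)\le\min\{t,\nu\}.\tag{1}$$

STRATUS has two phases. The first learns a surrogate $g\in\mathcal H$ with error close to $\kappa$. The second discloses $g$, and then discloses further regions in which about half or more of the documents are responsive. Each nonresponsive document in these regions is charged to a responsive document that $g$ missed.

## 3 The STRATUS Protocol

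Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. Let $m_0$ be the power of two in $[4N,8N)$, and set
$$\eta=\frac{\gamma}{300},\quad \lambda=\frac\eta4,\quad J=\lfloor\log_2s\rfloor+1,\quad \ell=\ln\frac{32N^3(N+1)}{\delta},\quad K=\left\lceil\frac{288\,sJ\ell}{\lambda^2}\right\rceil .$$

Both phases call one subroutine, $\mathrm{Audit}(U,g,m)$. Its inputs are a set $U\subseteq W$, a surrogate $g\in\mathcal H_U=\{h\cap U:h\in\mathcal H\}$ and a scale $m\ge1$. It estimates $a(h)$ for all *candidates*
$$h\in\mathcal C=\{h\in\mathcal H_U:|h\setminus g|\le2m\}.$$

**Strata.** One stratum is $g$. The others come from the family $\mathcal F=\{h\setminus g:h\in\mathcal C\}$ by *peeling* the ground set $U\setminus g$. For $j=J-1,\dots,0$, take a maximal collection of disjoint $2^j$-element sets that are shattered by $\mathcal F$ and consist of points not yet removed. Call their union $\Lambda_j$ and remove it. Empty strata are ignored.

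**Surrogate-corrected signals.** In a stratum $\Lambda$ of size $M$, disclose documents $x_1,x_2,\dots$ in a fresh uniformly random order. Stop when $K$ nonresponsive documents have appeared or $\Lambda$ is exhausted. Documents disclosed in earlier calls are treated like any others.

For a candidate $h$, define the residual $r_h(x)=\mathbf 1\{x\in h\cap(Y\triangle g)\}$ and its total $\mu_\Lambda(h)=\sum_{x\in\Lambda}r_h(x)$. The $i$-th signal is
$$S_i(h)=\sum_{k<i}r_h(x_k)+(M-i+1)\,r_h(x_i).\tag{2}$$
This is the residual part of the CELEUS signal, with uniform sampling inside the stratum.

If the audit stops after $n<M$ draws, let $\hat\mu_\Lambda(h)=\frac1n\sum_{i\le n}S_i(h)$. If the stratum is exhausted, let $\hat\mu_\Lambda(h)=\mu_\Lambda(h)$. The subroutine returns
$$\hat a(h)=|h\cap g|-\hat\mu_g(h)+\sum_{j=0}^{J-1}\hat\mu_{\Lambda_j}(h),\qquad \hat b=\hat\mu_g(g).\tag{3}$$
The first term of $\hat a(h)$ is the surrogate's prediction. The other terms correct for its false positives and false negatives. The number $\hat b$ estimates $b(g)$.

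**Overall procedure.**

> **Algorithm 1: STRATUS**
>
> *Phase 1: learn a surrogate.* Set $g=\emptyset$. For $m=m_0,m_0/2,\dots,1$:
> 1. Run $\mathrm{Audit}(W,g,m)$.
> 2. If $\hat b>2m$, end Phase 1. Otherwise replace $g$ by a candidate minimizing $|h|-2\hat a(h)$.
>
> *Phase 2: release.* Disclose $g$ and set $R=g$. For $m=m_0,m_0/2,\dots,1$:
> 1. Set $U=W\setminus R$ and run $\mathrm{Audit}(U,\emptyset,m)$.
> 2. Visit each candidate $h$ once, in any order. Using the current $R$, compute $\bar a(h)=\hat a(h)-a(h\cap R)+\eta m$. If $2\bar a(h)>\max\{|h\setminus R|,m\}$, disclose $h$ and add it to $R$.

We call $R$ the *released* set. Auditing a document does not put it in $R$. All labels in $R$ are known, so $a(h\cap R)$ is exact. This is why one audit serves a whole round, however many candidates are released in it.

**Screening for truthful reports.** The following optional step precedes Algorithm 1. Let $L=\lceil\log_2(2/\delta)\rceil$. Disclosing $P$ reveals $P^+=P\cap Y^*$. Given an ordering of $X$, call $x\in W$ a *record* if some $h\in H$ contains $x$ and agrees with $P^+$ on all earlier documents.

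> **Algorithm 2: Screened STRATUS**
>
> Draw $L$ independent uniform orderings of $X$ and disclose all their records. If no record is responsive, stop. Otherwise run Algorithm 1 with failure probability $\delta/2$.

## 4 Theoretical Analysis

All proofs are in App. B. Implied constants are absolute.

**Size and complexity of the strata.** We first bound the product of the size and the VC dimension of each peeled stratum.

**Theorem 1.** *Let $\mathcal F$ be a family of subsets of a finite set. Suppose that $\emptyset\in\mathcal F$, that all members have size at most $w$, and that the leave-one-out dimension is at most $s$. Then the peeled strata $\Lambda_0,\dots,\Lambda_{J-1}$ cover every member of $\mathcal F$, and*
$$|\Lambda_j|\le\frac{144\,sw}{2^j},\qquad \operatorname{VC}(\mathcal F|_{\Lambda_j})<2^{j+1}.$$

**Simultaneous accuracy at stopping.** The same allowance $K$ therefore suffices in every stratum.

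**Theorem 2.** *A call to $\mathrm{Audit}(U,g,m)$ discloses at most $(J+1)K$ nonresponsive documents. Conditionally on the past, with probability at least $1-\delta/(8N^2)$,*
$$|\hat a(h)-a(h)|\le\eta\,(m+b(g))\quad\text{for all }h\in\mathcal C,\qquad|\hat b-b(g)|\le\eta\,b(g).$$

**Recall and disclosure.** Our main result follows by applying Thm. 2 at each scale.

**Theorem 3.** *For every class $H$, Algorithm 1 is $\delta$-sound. For every pool, responsive set and report, its expected cost is at most*
$$(1+\gamma)\min\{t,\nu\}+O\!\left(\frac{s\log^2(2s)}{\gamma^2}\,\log(2N)\log\frac{2N}\delta\right).$$

**Optimality for every class.** Neither term can be dropped.

**Theorem 4.** *Let $H$ be any class with $s_H\ge1$, and consider any $\delta$-sound protocol.*

*(a) On some instance with at most $N$ documents and a truthful report, the expected cost is at least $(1-\delta)\min\{s_H,N\}$.*

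*(b) For every integer $0\le k\le N/2$, on some instance with $N$ documents and $\nu\le k$, the expected cost is at least $k(1-2k/N-\delta)$.*

Let $D_H(N,k)$ be the minimax expected cost of $\delta$-sound protocols over instances with at most $N$ documents and $\min\{t,\nu\}\le k$. For $\delta\le1/4$ and $k\le N/4$, Thms. 3 and 4 give
$$\tfrac18\big(k+\min\{s_H,N\}\big)\ \le\ D_H(N,k)\ \le\ 2k+\tilde O\big(\min\{s_H,N\}\big).$$
The instance in part (b) has $s=1$. Taking $k=\lfloor\sqrt N\rfloor$ and $\delta=1/N$ shows that $1+\gamma$ in Thm. 3 cannot be replaced by a constant below $1$.

**Truthful reports.** A party that labels correctly pays nothing for the errors of the class.

For an instance-dependent bound, fix an optimal $h^*\in H$. Let $\rho(x)=\min\{|h\triangle h^*|:h\in H,\ x\in h\triangle h^*\}$, with $\min\emptyset=\infty$. The *disagreement coefficient* [5] of the pool is
$$\theta=\sup_{r\ge1}\frac{|\{x\in X:\rho(x)\le r\}|}{r}.$$

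**Theorem 5.** *Algorithm 2 is $\delta$-sound. On every report, its screening step discloses at most $Ls\ln(eN/s)$ withheld documents in expectation. On a truthful report it stops after screening, and its expected cost is at most*
$$L\cdot\min\Big\{s\ln\frac{eN}{s},\ O\big((1+\theta)(1+d)\log^2(2N)\big)\Big\},$$
*where $d$ is the VC dimension of $H$. For linear classifiers, screening requires at most $LN$ linear feasibility problems.*

If a responsive record instead triggers disclosure of the whole pool, soundness and the truthful cost are unchanged. For linear classifiers, the entire protocol then runs in polynomial time. It never has to find $h^*$.

**Theorem 6.** *For every $s\ge1$ there is a class with $s_H=s$ that has the following property. If $\delta\le1/4$ and $N\ge64sL^2$, then every $\delta$-sound protocol has expected cost $\Omega(Ls\log(N/s))$ on some truthful instance with at most $N$ documents and $\nu=0$. For $s=1$, the class is that of thresholds.*

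For thresholds and truthful reports, the optimal worst-case cost in this range is thus $\Theta(\log N\log(1/\delta))$, with no dependence on $\nu$.

## 5 Conclusion

Up to logarithmic factors, the worst-case disclosure needed for error-tolerant e-discovery is a sum of two terms. One is the leave-one-out dimension, which is needed even without errors. The other is the smaller of the number of omissions in the report and the error of the best classifier. Surrogate-corrected audits with optional stopping attain this sum. A natural next question is whether the guarantee for fallible reports can be attained efficiently.

## Appendix A Additional discussions

### A.1 Related work

**Certifying recall.** Statistical certification of the recall of a review or a candidate set is studied in [6, 7]. We work in the model of [1–3], where the benchmark is a hypothesis class and only nonresponsive disclosures are charged.

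**Active learning.** The leave-one-out dimension is a one-sided form of the star number of Hanneke and Yang [8]. Our record rule is a one-sided form of the CAL query rule [9], run on the reported labels. Its cost is bounded by standard backwards analysis and disagreement arguments. What is specific to this problem is that a rule designed for realizable data is sound for arbitrary labels.

Phase 1 uses the familiar localization of agnostic active learning [5, 10]. Sabato, Sarwate and Srebro [11] introduced active learning in which only negative labels are charged.

**Sparsification.** The leave-one-out dimension coincides with the *non-redundancy* of Brakensiek and Guruswami [12]. They proved a decomposition of the same type as Thm. 1, with logarithmic losses, using Gilmer's entropy method. Two ideas in our proof come from their work: unions of members have VC dimension at most $s$, and this limits the entropy of a random union. We apply these ideas directly to shattered blocks. Sampling strata at different rates follows the pattern of cut sparsification [13].

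**Sequential estimation.** Signals of the form (2) go back to Raj [14]. Time-uniform inference without replacement was developed in [15]. We take the combination with surrogates from [4].

### A.2 Comparison with closely related methods

**Thresholds.** For truthful label reports, Thm. 5 removes the factor $1+\nu$ from the bound of [2], and Thm. 6 shows that what remains is optimal. That paper also considers a party that reports only an optimal classifier. Taking $P=h^*$ in Thm. 3 bounds the total nonresponsive disclosure, including the false positives of $h^*$, by
$$(1+\gamma)\nu+O\big(\gamma^{-2}\log(2N)\log(2N/\delta)\big).$$

**General classes.** When realizability is *promised*, Bhandari and Shan [3] need only $s$ disclosures. Thm. 4(a) is the natural lower bound behind their definition. Thm. 6 shows that logarithmic factors become necessary without the promise.

In the presence of errors, no deterministic protocol has an additive bound, even under a promise that $\nu\le k$. To see this, take the class consisting of $s$ singletons and the empty classifier. Let the pool contain $2k+1$ nonresponsive copies of each point, and let $P=\emptyset$. If $k+1$ copies of some point stay undisclosed, relabel those copies as responsive. The run is unchanged, and it misses $k+1$ documents although $\nu\le k$. A deterministic protocol therefore pays at least $s(k+1)$.

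## Appendix B Detailed Proofs for Our Theoretical Results

We use two classical facts.

- **Sauer's lemma.** A family of VC dimension at most $v$ has at most $\sum_{i\le v}\binom ni\le(n+1)^v$ traces on $n$ points.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

### B.1 Proof of Theorem 1

**Step 1: There are few disjoint shattered sets.** Let $B_1,\dots,B_r$ be disjoint sets of size $D\ge1$, each shattered by $\mathcal F$. We claim that
$$rD\le144\,sw/D.\tag{4}$$

Assume $r\ge1$, so that $D\le w$. For each $i$ and each $\xi\subseteq B_i$, fix $F_{i,\xi}\in\mathcal F$ with $F_{i,\xi}\cap B_i=\xi$.

Keep each index $i$ independently with probability $q=D/(12w)$. Independently, draw uniform subsets $\xi_i\subseteq B_i$. With all unions taken over the kept indices, put
$$C=\bigcup_iB_i,\qquad\xi=\bigcup_i\xi_i,\qquad G=C\cap\bigcup_iF_{i,\xi_i},\qquad Z=G\setminus\xi .$$
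Then $\xi\subseteq G$, so $\xi=G\setminus Z$. Each point of $Z$ lies in $F_{i,\xi_i}\cap B_{i'}$ for two distinct kept indices $i,i'$. Hence
$$\mathbb E|C|=qrD,\qquad\mathbb E|Z|\le rwq^2=qrD/12.\tag{5}$$

Condition on $C$, and let $n=|C|$. The set $\xi$ is uniform among the subsets of $C$, so it has $n$ bits of entropy. We bound the entropies of $G$ and $Z$.

Suppose that unions of members of $\mathcal F$ shatter a set $T$. Each singleton of $T$ is then the trace of a union, and hence the trace of a single member. So $T$ is a leave-one-out set and $|T|\le s$. By Sauer's lemma, the number of possible values of $G$ is at most
$$\sum_{i\le s}\binom ni\le4^s\sum_{i=0}^n\binom ni4^{-i}=4^s(5/4)^n .$$

Next apply Gibbs' inequality with the reference distribution that gives mass $4^{-|z|}(5/4)^{-n}$ to $z\subseteq C$. It shows that $Z$ has entropy at most $n\log_2(5/4)+2\,\mathbb E[|Z|\mid C]$.

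Since $(G,Z)$ determines $\xi$,
$$n\le2n\log_2(5/4)+2s+2\,\mathbb E[|Z|\mid C].$$
As $2\log_2(5/4)<2/3$, we obtain $|C|\le6s+6\,\mathbb E[|Z|\mid C]$. Taking expectations and using (5) gives $qrD\le12s$, which is (4).

**Step 2: Peeling.** The size bound is (4) with $D=2^j$.

Before $\Lambda_j$ is removed, no $2^{j+1}$ of the remaining points form a shattered set. For $j=J-1$ this holds because $2^J>s$. For smaller $j$ it follows from maximality at the preceding step. This proves the VC bound.

After the last step, no remaining singleton is shattered. Since $\emptyset\in\mathcal F$, no remaining point belongs to a member of $\mathcal F$. ∎

### B.2 Proof of Theorem 2

The disclosure bound follows from the stopping rule, since there are at most $J+1$ strata. For accuracy, condition on everything before the call.

**Step 1: One candidate in one stratum.** Write $\mu=\mu_\Lambda(h)$ and $S_i=S_i(h)$. Given the earlier draws, $x_i$ is uniform on the remaining $M-i+1$ documents. So $S_i$ has conditional mean $\mu$. Also $0\le S_i\le M$.

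Put $p=\mu/M$. For $\sigma\in\{-1,1\}$, convexity and $\lambda\le1$ give
$$\mathbb E\big[e^{\sigma\lambda S_i/M}\mid x_1,\dots,x_{i-1}\big]\le1+p(e^{\sigma\lambda}-1)\le e^{p(\sigma\lambda+\lambda^2)}.$$
Therefore
$$\mathcal K_n^\sigma=\exp\Big(\sigma\lambda\sum_{i\le n}(S_i/M-p)-n\lambda^2p\Big)$$
is a nonnegative supermartingale started at $1$, and hence an e-process. By Ville's inequality, with probability at least $1-2e^{-u}$,
$$\Big|\frac1n\sum_{i\le n}S_i-\mu\Big|\le\lambda\mu+\frac{Mu}{\lambda n}\qquad\text{for all }1\le n\le M.\tag{6}$$

**Step 2: All candidates.** The family $\mathcal F$ satisfies the assumptions of Thm. 1 with $w=2m$. The traces of the candidates thus have VC dimension at most $v=2^{j+1}$ on $\Lambda_j$. On $g$ they have VC dimension at most $v=s$.

In each stratum take $u=v\ell$. The signals depend only on the trace of $h$. By Sauer's lemma, (6) fails for some candidate in that stratum with probability at most
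$$2(N+1)^ve^{-v\ell}\le\delta/(16N^3).$$
There are at most $J+1\le2N$ strata. So (6) holds throughout the call with probability at least $1-\delta/(8N^2)$.

Assume this event. Exhausted strata contribute no error, so we consider only the others.

**Step 3: The strata outside $g$.** Here $n\ge K$, and Thm. 1 gives $Mv\le576\,sm$. The strata cover $h\setminus g$, so
$$\sum_j\mu_{\Lambda_j}(h)=a(h\setminus g)\le2m.$$
By (6), their total error is at most
$$2\lambda m+\frac{576\,smJ\ell}{\lambda K}\le4\lambda m=\eta m.$$

**Step 4: The stratum $g$.** Let $b=b(g)=\mu_g(g)$. The audit saw $K$ nonresponsive documents in $n$ draws. We claim that $M/n\le8b/K$.

If $n>M/2$, this follows from $b\ge K$. Otherwise, each of those $K$ draws has $S_i(g)\ge M/2$. Apply (6) to the candidate $g$ and use $K\ge4s\ell/\lambda$:
$$\frac{KM}{2n}\le(1+\lambda)b+\frac{Ms\ell}{\lambda n}\le2b+\frac{KM}{4n}.$$
This proves the claim.

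Every candidate has $\mu_g(h)\le b$. By (6), its error in this stratum is at most
$$\lambda b+\frac{8bs\ell}{\lambda K}\le2\lambda b\le\eta b.$$
Taking $h=g$ gives the bound on $\hat b$. Finally, $a(h)=|h\cap g|-\mu_g(h)+a(h\setminus g)$. Comparing this identity with (3) gives the bound on $\hat a(h)$. ∎

### B.3 Proof of Theorem 3

There are at most $2(\log_2N+4)\le8N$ audits. With probability at least $1-\delta/N$, all of them satisfy Thm. 2. Steps 1–3 assume this event.

**Step 1: Phase 1 ends with $\operatorname{err}(g)\le(1+256\eta)\kappa$.** If a round replaces $g$, then $\hat b\le2m$, so $b(g)\le2m/(1-\eta)\le3m$. Each $\hat a(h)$ is then accurate to within $4\eta m$. By (1), the new surrogate $g'$ satisfies
$$\operatorname{err}(g')\le\min_{h\in\mathcal C}\operatorname{err}(h)+16\eta m.\tag{7}$$

Let $h^\circ\in\mathcal H$ attain $\kappa$. We show by induction that every round with $m\ge4\kappa$ is reached and starts with $\operatorname{err}(g)\le m$. Initially $\operatorname{err}(\emptyset)=t\le m_0$.

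In such a round, $\hat b\le(1+\eta)m\le2m$, so the phase continues. Moreover,
$$|h^\circ\setminus g|\le\kappa+\operatorname{err}(g)\le2m,$$
so $h^\circ$ is a candidate. By (7), $\operatorname{err}(g')\le\kappa+16\eta m\le m/2$. This completes the induction.

If $\kappa=0$, the round $m=1$ leaves an integer error of at most $1/2$, which is zero.

Otherwise, let $m^*$ be the smallest scale that is at least $4\kappa$. It exists because $m_0\ge4N$, and it satisfies $m^*<8\kappa$. After that round the error is at most $\kappa+16\eta m^*$. The current surrogate is always a candidate, so by (7) a later round at scale $m$ adds at most $16\eta m$. The later scales sum to less than $m^*$. The final error is therefore at most $\kappa+32\eta m^*\le(1+256\eta)\kappa$.

**Step 2: Recall.** The surrogate in Phase 2 is empty, so each estimate is accurate to within $\eta m$. Whenever a candidate $h$ is visited,
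$$a(h\setminus R)\le\bar a(h)\le a(h\setminus R)+2\eta m.\tag{8}$$

We claim that, at the start of round $m$,
$$a(h\setminus R)\le\max\{b(h),m\}\qquad\text{for all }h\in\mathcal H.\tag{9}$$
This is clear for $m=m_0$. Assume it for $m$ and fix $h$. If $a(h\setminus R)\le b(h)$, this remains true because $R$ only grows.

Otherwise $b(h)<a(h\setminus R)\le m$. Then $|h\cap U|\le2m$, so $h\cap U$ is a candidate. If it is released, $a(h\setminus R)$ becomes zero. If it is not released, then (8) gives, at the time of its visit,
$$2a(h\setminus R)\le\max\{a(h\setminus R)+b(h\setminus R),\,m\}.$$
Hence $a(h\setminus R)\le\max\{b(h),m/2\}$, and this persists as $R$ grows. So (9) holds after the round with $m/2$ in place of $m$.

After the round $m=1$, integrality gives $a(h\setminus R)\le b(h)$ for every $h\in\mathcal H$. Therefore
$$|Y\setminus R|\le|Y\setminus h^\circ|+b(h^\circ)=\kappa\le\nu.$$
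This proves soundness.

**Step 3: Cost of the released set.** Suppose that a candidate $h$ is released. Let $z=\max\{|h\setminus R|,m\}$, evaluated just before the release. The release rule and (8) give
$$a(h\setminus R)>z/2-2\eta m\ge(1/2-2\eta)z.$$
Since $a(h\setminus R)+b(h\setminus R)\le z$,
$$b(h\setminus R)\le\frac{1+4\eta}{1-4\eta}\,a(h\setminus R)\le(1+9\eta)\,a(h\setminus R).$$

The newly released pieces are disjoint and lie outside the final surrogate $g$ of Phase 1. Summing over them and using Step 1,
$$b(R)\le b(g)+(1+9\eta)|Y\setminus g|\le(1+9\eta)(1+256\eta)\kappa\le(1+\gamma)\kappa .$$

**Step 4: Total cost.** On every run, the audits cost at most $2(\log_2N+4)(J+1)K$. The failure event contributes at most $N\cdot\delta/N\le1$ to the expected cost. Substituting $K$ and using $\kappa\le\min\{t,\nu\}$ completes the proof. ∎

### B.4 Proof of Theorem 4

**(a)** Let the pool be a leave-one-out set of size $\min\{s_H,N\}$, and let $P=\emptyset$. If $Y^*=\{x\}$, then $\nu=0$, so $x$ must be disclosed with probability at least $1-\delta$.

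With the same coins, the runs on $Y^*=\{x\}$ and $Y^*=\emptyset$ agree until $x$ is disclosed. So on the truthful instance $Y^*=\emptyset$, every document is disclosed with probability at least $1-\delta$.

**(b)** Take $N$ copies of a point on which some classifier is positive, and let $P=\emptyset$. Make a uniformly random set of $k$ copies nonresponsive and the rest responsive. Then $\nu\le k$. With probability at least $1-\delta$, the protocol must disclose at least $N-2k$ documents.

Extend its order of disclosure to the whole pool. Given the labels seen so far, the unseen labels are exchangeable. The labels in this order therefore form a uniformly random arrangement.

Let $Z$ count the nonresponsive documents among the first $N-2k$. Then $Z\le k$ and $\mathbb EZ=k(1-2k/N)$. The cost is at least $Z$ except with probability $\delta$, so its expectation is at least $\mathbb EZ-\delta k$. Some fixed labeling has at least this expected cost. ∎

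### B.5 Proof of Theorem 5

**Step 1: Soundness.** There is nothing to prove if $t\le\nu$, so assume $t>\nu$. Let $E=h^*\triangle P^+$. Since $Y^*$ is the disjoint union of $P^+$ and $Y$,
$$\nu=|E\triangle Y|=|E|+t-2|E\cap Y|.$$
Hence $|E\cap Y|>|E|/2$.

The first element $x$ of $E$ in a random ordering thus lies in $Y$ with probability greater than $1/2$. In that case $x\in h^*\cap W$, and $h^*$ agrees with $P^+$ on all earlier documents. So $x$ is a responsive record.

Screening therefore stops the protocol with probability at most $2^{-L}\le\delta/2$. Algorithm 1 uses fresh randomness and fails with probability at most $\delta/2$.

**Step 2: The bound in terms of $s$.** Condition on the set $T$ of the first $j$ withheld documents in an ordering. The last of them is uniform in $T$. It is a record only if some $h\in H$ contains it and no other point of $T$. The points of $T$ with this property form a leave-one-out set, so there are at most $s$ of them.

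The expected number of records per ordering is therefore at most
$$\sum_{j\le N}\min\{1,s/j\}\le s\ln(eN/s).$$

**Step 3: The bound in terms of $\theta$.** Let the report be truthful. Then no withheld document is responsive, and the protocol stops after screening.

Generate an ordering by independent uniform arrival times in $[0,1]$. Put $u=(d+1)\ln(N+1)$ and $E_h=h\triangle Y^*$. For nonempty $E_h$, the first arrival in $E_h$ is later than $u/|E_h|$ with probability at most $e^{-u}$. By Sauer's lemma, this happens for some $h$ with probability at most $1/(N+1)$.

For $x\in W$, let $e(x)=\min\{|E_h|:h\in H,\ x\in h\}$. A record $x$ with witness $h$ is the first arrival in $E_h$. Outside the exceptional event, it therefore arrives by time $u/e(x)$. The expected number of records is thus at most
$$1+u\sum_{x\in W}\frac1{e(x)}.$$

At most $\nu$ points of $W$ lie in $h^*$, and each has $e(x)\ge\max\{\nu,1\}$. Together they contribute at most $1$ to the sum.

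For $x\in W\setminus h^*$ and $h\ni x$, we have
$$\rho(x)\le|h\triangle h^*|\le|E_h|+\nu\le2|E_h|,$$
so $1/e(x)\le2/\rho(x)$. If $\rho_i$ is the $i$-th smallest finite value of $\rho$, then $i\le\theta\rho_i$. Hence $\sum_x1/\rho(x)\le\theta(1+\ln N)$.

The expected number of records per ordering is therefore at most $1+u\big(1+2\theta(1+\ln N)\big)$.

**Step 4: Computation.** For classifiers $\mathbf 1\{\langle w,x\rangle\ge c\}$, testing for a record means testing whether a labeled set is separable. After scaling, this is the linear system $\langle w,x\rangle\ge c$ on the positive points and $\langle w,x\rangle\le c-1$ on the negative points. ∎

### B.6 Proof of Theorem 6

Take the features $[s]\times\mathbb N$ and the classifiers $h_{i,k}=\{(i,j):j\le k\}$ for $i\in[s]$ and $k\ge0$. A leave-one-out set has at most one point in each chain, so $s_H=s$.

Let $n=\lfloor N/s\rfloor$, $X=[s]\times[n]$ and $P=Y^*=\emptyset$. This instance is truthful and has $\nu=0$. Let $S$ be the random set that the protocol discloses on it.

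**Step 1: One block.** Fix a chain $i$ and an integer $k$ with $L\le k\le n/8$. Let $Q=\{(i,j):k<j\le8k\}$.

Consider another instance with the same pool and report, whose responsive set $A$ is a uniformly random $5k$-element subset of $Q$. The classifier $h_{i,8k}$ makes $3k$ errors on it. Use the same coins in both runs. If $S\cap A=\emptyset$, the runs coincide and $5k>3k$ responsive documents are missed. Soundness therefore gives $\Pr(S\cap A=\emptyset)\le\delta$.

Put $r_0=\lfloor\log_7(1/(2\delta))\rfloor$, so that $r_0\le L\le6(r_0+1)$. Given $S$ with $|S\cap Q|=r\le r_0$, the probability that $A$ avoids $S$ is
$$\prod_{j=0}^{r-1}\frac{2k-j}{7k-j}\ge7^{-r_0}\ge2\delta .$$
So $\Pr(|S\cap Q|\le r_0)\le1/2$, and
$$\mathbb E|S\cap Q|\ge(r_0+1)/2\ge L/12.$$

**Step 2: Summing over blocks.** The choices $k=L,8L,64L,\dots$ give $\lfloor\log_8(n/L)\rfloor$ disjoint blocks in each chain. Since $n\ge64L^2$, we have $n/L\ge8\sqrt n$, so this number is at least $\frac12\log_8n$. Therefore
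$$\mathbb E|S|\ge\frac{sL}{24}\log_8n.$$
Every document in $S$ is nonresponsive, so this is a lower bound on the expected cost. ∎

## Appendix C Limitations and discussion

For fallible reports, the logarithmic factors and the dependence on $\gamma$ in Thm. 3 are not shown to be optimal. The numerical constants were chosen to keep the proofs short, and we report no experiments.

Algorithm 1 enumerates the traces of the class and searches for shattered sets. It also needs $s$, although any upper bound of at most $N$ can be used in its place. We claim computational efficiency only for screening.

For linear classifiers in dimension at least two, documents in convex position give $s=N$. Thm. 4(a) then rules out a sublinear worst-case cost for any protocol. Useful bounds for this class must depend on the pool, as ours do through $s$ and $\theta$.

Finally, the model assumes a trusted third party and correct adjudication of disclosed documents. Errors in the report are unrestricted, but errors by the court are not covered.
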